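\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\def\rr{\mathbb R}
\def\nn{\mathbb N}
\def\xin{X^{\mathrm{in}}}
\def\rea{\mathcal R}
\def\norm#1{\|#1\|}
\def\lmax#1{\lambda_{\max}(#1)}
\def\KK{\mathbf K}
\def\nuopt{\nu_{\mathrm{opt}}}
\def\kopt{k_{\mathrm{opt}}}
\def\xopt{x_{\mathrm{opt}}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\begin{document}
\title{Quadratic Maximization along the Orbits of a Stable Diagonalizable Affine System:\\
A proof by the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Adj\'e on the maximum of a quadratic function over the reachable values of a stable affine system with a diagonalizable matrix. From one positive value of the objective, the theorem produces an explicit rank at which the search can stop. The earlier proofs bound the quadratic and linear terms separately, add the bounds and invert the resulting scalar function. We observe that the formula for the rank can be read directly from one triangle inequality. Two lines of computation then give both assertions of the theorem at once, with the original constants. The correctness of the associated algorithm follows without any study of sequences tending to zero. Two small examples illustrate the argument.
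\end{abstract}

\section{Introduction}
\subsection{Motivation}
Many safety requirements on a numerical loop or on a closed-loop system ask that some quantity, such as an energy or the square of a coordinate, never exceed a threshold. To check such a requirement, one maximizes the quantity over all initial states and all dates. A computation visits only finitely many dates, so it must come with a guarantee that the remaining ones are irrelevant. The soundness of the verification rests on this guarantee, and it is worth having a proof of it that can be checked at a glance.

\subsection{Context}
The data are a real $d\times d$ matrix $A$, a real symmetric $d\times d$ matrix $Q$, vectors $b,q\in\rr^d$ and a non-empty polytope $\xin\subset\rr^d$. Let $\rea$ be the set of all the states visited by the system
\begin{equation}
\label{system}
x_0\in\xin,\qquad x_{k+1}=Ax_k+b\quad (k\in\nn=\{0,1,\ldots\}).
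\end{equation}
The problem is to compute
\begin{equation}
\label{problem}
\sup_{x\in\rea} f(x),\qquad\text{where } f(x)=x^\intercal Qx+q^\intercal x .
\end{equation}
Each rank $k$ contributes one quadratic program over $\xin$, whose optimal value we call $\nu_k$. Suppose that $A$ is diagonalizable with spectral radius $\rho<1$. After a translation we may take $b=0$. The main theorem of Adj\'e~\cite[Th.~1]{diag} then associates with each rank $j$ such that $\nu_j>0$ an explicit integer $\KK(j)$, recalled in Eq.~\eqref{formula} below. It asserts that
\begin{equation}
\label{original}
\KK(j)\text{ is well defined and }\KK(j)\geq 1,\qquad\text{and}\qquad \nu_k\leq\nu_j\ \text{ for all }k\geq \KK(j).
\end{equation}

\subsection{Related works}
The proof in~\cite{diag} goes through a scalar majorant. Ostrowski's theorem first shows that a denominator does not vanish. The quadratic and linear parts of $f$ are then estimated along an orbit, one after the other, and the two estimates are summed and rewritten as $\nu_k\leq h(\rho^k)$ for a polynomial $h$ of degree two~\cite[Prop.~6 and its proof]{diag}. The first half of~\eqref{original} is obtained by solving the weaker inequality $\nu_j\leq h(1)$. The second half is obtained by bounding $\rho^k$ and applying $h$ again. The version based on quadratic Lyapunov functions~\cite[Prop.~8 and Th.~1]{lyap} uses the same kind of majorant and also proves the two halves separately.

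Adj\'e later developed this method for arbitrary real sequences~\cite{seq}. That work takes a majorant $h(\beta^k)$ as an input and inverts it, so for Problem~\eqref{problem} the majorant still has to be established first. It shows that the resulting integer exceeds the current rank and bounds all the maximizers, not only the first one~\cite[Prop.~2 and Sect.~2.2]{seq}. Our statement includes these two refinements of~\eqref{original}, and the credit for them belongs there.

Bounds of the same logarithmic shape appear in the theory of maximal admissible sets of Gilbert and Tan~\cite{gt}. In particular, Ossareh and Kolmanovsky~\cite[Th.~5]{ok} treat linear constraints by counting the steps that a contraction needs to bring an ellipsoid inside a smaller one. The geometric reading of our proof is in the same spirit.

\subsection{Contributions and Outline of the paper}
Our contribution is a proof of~\eqref{original} in which no majorant is built or inverted. We complete the square in the state vector, which is a classical manipulation, \emph{before} using the dynamics. The difference of square roots in the formula for $\KK(j)$ is then at most a difference of two norms, and the triangle inequality finishes the proof. The linear term needs no estimate of its own, the contraction is used once, and the first half of~\eqref{original} needs no separate argument. Ostrowski's theorem is not used either.

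The original proof is already elementary, and the gain lies in the steps that disappear. We keep from~\cite{diag} the passage to an eigenbasis and the bound on a Hermitian form by its greatest eigenvalue. The triangle inequality takes the place of the Cauchy--Schwarz inequality.

Section~\ref{main} proves the theorem (Th.~\ref{mainth}), deduces the correctness of the algorithm of~\cite{diag} (Th.~\ref{correct}) and treats the case $b\neq0$. Section~\ref{examples} gives two examples, and Section~\ref{conclusion} concludes.

\section{Maximization of a quadratic function over the reachable values}
\label{main}
Until Subsection~\ref{affine}, we take $b=0$. Since $\xin$ is compact, we have
\begin{equation}
\nu_k=\max_{x\in\xin} f(A^kx),
\end{equation}
and Problem~\eqref{problem} asks for $\sup_k\nu_k$. We work under the three hypotheses of~\cite{diag}. None of them requires $f$ to be convex or concave.

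\begin{assumption}
\label{stable}
The matrix $A$ has spectral radius $\rho<1$.
\end{assumption}
\begin{assumption}
\label{diagonal}
We can write $A=UDU^{-1}$ with complex matrices $U$ invertible and $D$ diagonal.
\end{assumption}
\begin{assumption}
\label{nonzero}
The matrix $Q$ satisfies $\lmax{Q}\neq0$, where $\lambda_{\max}$ denotes the greatest eigenvalue.
\end{assumption}

\subsection{Bounding the rank of a maximizer using the triangle inequality}
Let $\norm{\cdot}$ be the Euclidean norm of $\mathbb C^d$ and let ${}^*$ denote the conjugate transpose. We set
\begin{equation}
\lambda=|\lmax{U^*QU}|,\qquad
\mu=\max_{x\in\xin}\norm{U^{-1}x}^2,\qquad
w=\frac{U^*q}{2\sqrt\lambda},\qquad V=\norm{w}.
\end{equation}
In~\cite{diag}, the numbers $\mu$ and $V$ are written $\mu((UU^*)^{-1})$ and $V_{\rm diag}$. We have $\lambda>0$: otherwise $U^*QU$, and hence $Q$, would be negative semi-definite and singular, contrary to Assumption~\ref{nonzero}.

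The formula below contains $\ln\rho$, so it presupposes $\rho>0$, as it does in~\cite{diag}. (If $\rho=0$, then $A=0$ and $\nu_k=0$ for $k\geq1$. Only $j=0$ can occur, and both statements hold with $\KK(0)=1$.)

\begin{theorem}[Adj\'e]
\label{mainth}
For a rank $j$ such that $\nu_j>0$, set
\begin{equation}
\label{formula}
\KK(j)=\left\lfloor\frac{\ln r_j}{\ln\rho}\right\rfloor+1,
\qquad\text{where}\quad
r_j=\frac{\sqrt{\nu_j+V^2}-V}{\sqrt{\lambda\mu}} .
\end{equation}
Then:
\begin{enumerate}
\item $\KK(j)$ is a well-defined integer and $\KK(j)\geq j+1\geq1$;
\item $\nu_k<\nu_j$ whenever $k\geq\KK(j)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k$ be any rank such that $\nu_k\geq\nu_j$. Choose $x\in\xin$ with $f(A^kx)=\nu_k$ and put $z=D^kU^{-1}x$. The vector $Uz=A^kx$ and the number $2\sqrt\lambda\,w^*z=q^\intercal Uz$ are real, so
\begin{equation}
\label{square}
\nu_j\ \leq\ f(Uz)\ \leq\ \lambda\norm{z}^2+2\sqrt\lambda\,w^*z\ =\ \norm{\sqrt\lambda\,z+w}^2-V^2 .
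\end{equation}
By the triangle inequality, and because the entries of the diagonal matrix $D$ have modulus at most $\rho$,
\begin{equation}
\label{triangle}
0\ <\ \sqrt{\nu_j+V^2}-V\ \leq\ \norm{\sqrt\lambda\,z+w}-\norm{w}\ \leq\ \sqrt\lambda\,\norm{z}\ \leq\ \rho^k\sqrt{\lambda\mu}.
\end{equation}
Thus $\mu>0$ and $0<r_j\leq\rho^k$. As $\ln\rho<0$, this gives $k\leq\ln r_j/\ln\rho<\KK(j)$. The first statement is the case $k=j$, and the second is the contrapositive.
\end{proof}

The proof also explains the formula. Represent a state $x$ by the vector $\sqrt\lambda\,U^{-1}x$. By Eq.~\eqref{square}, a state where $f\geq\nu_j$ lies outside the open ball with center $-w$ and radius $\sqrt{\nu_j+V^2}$. The numerator of $r_j$ is the distance from the origin to the boundary of this ball. The denominator is the greatest distance from the origin to an initial state, and each step multiplies distances to the origin by at most $\rho$.

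\begin{corollary}
\label{finite}
If $\nu_j>0$, then $\displaystyle\sup_{k\in\nn}\nu_k=\max_{0\leq k<\KK(j)}\nu_k$, and every optimal rank is less than $\KK(j)$.
\end{corollary}
\begin{proof}
The range $0\leq k<\KK(j)$ contains $j$, and every term outside this range is less than $\nu_j$.
\end{proof}

\begin{remark}
The diagonal form of $D$ serves only in the last inequality of~\eqref{triangle}. The proof therefore applies to any invertible $U$ for which $D=U^{-1}AU$ has operator norm $\beta\in(0,1)$, with $\beta$ in place of $\rho$. For instance, if $A\neq0$, $P\succ0$ and $P-A^\intercal PA\succ0$, then $U=P^{-1/2}$ is such a matrix. This is the setting of~\cite{lyap}, in which $A$ need not be diagonalizable.
\end{remark}

\subsection{About the algorithm}
Since $\KK(j)>j$, the algorithm of~\cite{diag} can be written as the single loop of Algorithm~\ref{algo}. As in that paper, an integer $N$ limits the search for a first positive term. The call SolveQP$(k)$ returns $\nu_k$ and a point of $\xin$ attaining it. It can be carried out by inspecting the vertices of $\xin$ when $Q\succeq0$, and by convex quadratic programming when $Q\prec0$.

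\begin{algorithm}[ht]
\DontPrintSemicolon
\Input{$A$, $\xin$, $Q$, $q$ satisfying Assumptions~\ref{stable}--\ref{nonzero}, and $N\in\nn$.}
\Output{A triple $(\nuopt,\xopt,\kopt)$, or ``failed''.}
$k=0$; $K=N+1$; $\nuopt=0$\;
\While{$k<K$}{
  $(\nu_k,x)=\text{SolveQP}(k)$\;
  \If{$\nu_k>\nuopt$}{
    $(\nuopt,\xopt,\kopt)=(\nu_k,x,k)$; $K=\KK(k)$\;
  }
  $k=k+1$\;
}
Return $(\nuopt,\xopt,\kopt)$ if $\nuopt>0$, and ``failed'' otherwise\;
\caption{The algorithm of~\cite{diag}, written with one loop}
\label{algo}
\end{algorithm}

\begin{theorem}[Correctness]
\label{correct}
If one of $\nu_0,\ldots,\nu_N$ is positive, then Algorithm~\ref{algo} stops and its output satisfies $\nuopt=f(A^{\kopt}\xopt)=\sup_k\nu_k$. Otherwise it returns ``failed''.
\end{theorem}
\begin{proof}
If none of these terms is positive, no update occurs and the algorithm fails. Otherwise, the first update occurs at the first rank $j$ with $\nu_j>0$. By Th.~\ref{mainth}, no update occurs at a rank $k\geq\KK(j)$, so $K$ changes finitely many times and the loop stops. At that point, $\nuopt=\nu_{\kopt}$ is the greatest term of rank less than $\KK(\kopt)$. Corollary~\ref{finite} with $j=\kopt$ concludes.
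\end{proof}

Algorithm~1 of~\cite{diag}, which assumes $\xin\neq\{0\}$ and thus $\mu>0$, has two more features. It also visits the rank $\KK(\kopt)$, where no update is possible. Moreover, it exits at rank $0$ if
\begin{equation}
\label{exit}
\nu_0\geq(\sqrt{\lambda\mu}+V)^2-V^2 .
\end{equation}
In that case $\nu_0>0$ and $r_0\geq1$, so $\KK(0)\leq1$ and our loop stops at rank $0$ as well. The two algorithms therefore have the same output, and Th.~\ref{correct} holds for both.

\subsection{Back to affine systems}
\label{affine}
When $b\neq0$, we use the standard translation, as in~\cite{diag}. By Assumption~\ref{stable}, the system has the fixed point $\tilde b=(\mathrm{Id}-A)^{-1}b$. The vectors $y_k=x_k-\tilde b$ satisfy $y_{k+1}=Ay_k$ and
\[
f(x_k)=y_k^\intercal Qy_k+(q+2Q\tilde b)^\intercal y_k+f(\tilde b).
\]
The results above thus apply with the initial set $\xin-\tilde b$ and the vector $q+2Q\tilde b$, and $f(\tilde b)$ is added to the optimal value. A positive term now corresponds to a reachable state at which $f$ exceeds $f(\tilde b)$.

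\section{Examples}
\label{examples}
\subsection{A case of equality}
Take $d=1$, $A=\rho\in(0,1)$, $U=1$, $\xin=[0,1]$, $Q=1$ and $q\geq0$. Then $\lambda=\mu=1$, $V=q/2$ and $\nu_j=\rho^{2j}+q\rho^j$. Hence $r_j=\rho^j$ and $\KK(j)=j+1$ for every $j$, so the first statement of Th.~\ref{mainth} is sharp. For $k=j$, all the non-strict inequalities in~\eqref{square} and~\eqref{triangle} are equalities.

In particular $\KK(0)=1$, so the words ``greater than 1'' in~\cite[Th.~1]{diag} must be read as $\geq1$, which is what is proved there. This example also satisfies the test~\eqref{exit}, which never succeeded in the experiments of~\cite{diag}.

\subsection{A damped oscillator}
We revisit the non-homogeneous example of~\cite[Sect.~4.1]{diag}. With $\omega=e^{2i\pi/3}$, its data are
\[
A=\begin{pmatrix}1&0.01\\-0.01&0.99\end{pmatrix},\quad
U=\begin{pmatrix}1&1\\ \omega&\bar\omega\end{pmatrix},\quad
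\xin=[-1,1]^2,\quad q=\begin{pmatrix}-1\\1/2\end{pmatrix},\quad Q=qq^\intercal .
\]
They give $\rho^2=0.9901$, $\lambda=7/2$, $\mu=2$, $V=1/2$ and $\nu_0=15/4$. The ball described after Th.~\ref{mainth} has radius $2$, and its center is at distance $1/2$ from the origin. A state where $f\geq\nu_0$ is thus at distance at least $3/2$ from the origin, whereas the states of rank $k$ are at distance at most $\sqrt7\rho^k$. The inequality $3/2\leq\sqrt7\rho^k$ forces $k\leq114$. We recover the value $\KK(0)=115$ of~\cite{diag}.

\section{Conclusion And Future Works}
\label{conclusion}
We have reproved the stopping bound of~\cite{diag} under the same hypotheses and with the same integer. The proof consists of one completed square and one triangle inequality. The finite reduction of Problem~\eqref{problem} and the correctness of the algorithm follow directly from it.

As in~\cite{diag}, the method starts from a positive term of the sequence $(\nu_k)_k$. Our argument does not decide whether such a term exists. Replacing the arbitrary limit $N$ by a bound computed from the data, at least for some classes of matrices, is a natural next step.

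\begin{thebibliography}{9}
\bibitem{diag}
A.~Adj\'e.
\newblock Quadratic maximization over the reachable values set of a convergent discrete-time affine system: the diagonalizable case.
\newblock arXiv:2006.09897, 2020.

\bibitem{lyap}
A.~Adj\'e.
\newblock Optimal static analysis of discrete-time affine systems.
\newblock arXiv:1810.09778, 2018. Later retitled \emph{Quadratic maximization of reachable values of stable discrete-time affine systems}; our numbering refers to the version with the first title.

\bibitem{seq}
A.~Adj\'e.
\newblock On the maximization of real sequences.
\newblock arXiv:2506.18409, 2025.

\bibitem{gt}
E.~G. Gilbert and K.~T. Tan.
\newblock Linear systems with state and control constraints: the theory and application of maximal output admissible sets.
\newblock \emph{IEEE Transactions on Automatic Control}, 36(9):1008--1020, 1991.

\bibitem{ok}
H.~R. Ossareh and I.~Kolmanovsky.
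\newblock On complexity bounds for the maximal admissible set of linear time-invariant systems.
\newblock arXiv:2302.02246, 2023.
\end{thebibliography}
\end{document}
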